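# A Short Proof of Optimality for Observation Mode Scheduling under Temporal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that pays for its observations must decide both what to do and what to observe. Tesařová, Svoreňová, Barnat and Černá gave an algorithm that enforces a syntactically co-safe LTL (scLTL) formula at the least worst-case observation cost. We give a short proof of their main theorem for the unchanged algorithm. The setting is a finite, non-blocking, non-deterministic system with non-negative real costs, and optimality is over all deterministic observation-based strategies. The proof reads a potential off the execution of the algorithm and applies it at a single history of a competing strategy. The lower bound needs no induction over the iterations and no transfer of strategies between models. Adding a counter to the automaton solves the time-bounded problem. An example shows that the original theorem for that problem, whose strategy has no counter, fails as stated.

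## I. Introduction

Sensors consume energy, time and bandwidth, so a robot with a mission to complete should use them sparingly. Tesařová et al. [13] model this situation by a non-deterministic transition system (NTS) with several observation modes, each with its own cost. They combine the system with an automaton for an scLTL formula, pass to sets of possible states, called beliefs, and run a min-max version of Dijkstra's algorithm [4]. Their main result [13, Thm. 1] is that the resulting strategy enforces the formula at the least worst-case cost.

The established way to prove such a result has two stages. One stage shows that the belief model is equivalent to the partially observed system. This goes back to the subset construction of Reif [10], and Kori and Watanabe [8] give a recent general treatment. The other stage proves the algorithm optimal under full observation, as in the work of Knuth [7], Khachiyan et al. [6], and Grüne and Junge [5].

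The proofs of the second stage that we know follow the algorithm from one iteration to the next. The proof in [13] shows by induction that every computed label is the exact value of its state. Wang's recent proof for ordinary graphs [14] also relies on the exactness of earlier labels. Bertsekas [2] first shows by induction that labels become permanent in non-decreasing order. Boros et al. [3, App. A] maintain conditions on a potential as a loop invariant, and Sanada et al. [11] identify the permanent labels with values of a greatest fixed point.

We prove the theorem of [13] directly, for finite non-blocking systems with non-negative costs, zero costs included. To each belief we assign *the largest label issued in an iteration at whose start that belief was still unlabeled*. This function satisfies the Bellman inequality by a two-case check, and one extremal choice then bounds the cost of any competing strategy. We never need the labels to be sorted or the intermediate labels to be exact, and we define no game value on the belief model. Early termination and unsolvable instances are covered by the same inequality.

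The model, the belief product and the algorithm are those of [13], and our upper bound is the usual descent along the labeling order. Bounding path lengths from below by a potential is classical [12], as is truncating the potential when Dijkstra's algorithm stops early [1]. The two cases in our check are those of Dijkstra's cut argument, which [13] also uses. What we have not seen elsewhere is the definition of the potential as a maximum over iterations, which removes the induction from that argument.

Sec. II and III fix the model and the two problems. Sec. IV contains the proof. Sec. V derives a solution of the bounded problem, and Sec. VI shows why the one in [13, Thm. 2] needs a correction.

## II. Preliminaries

### A. Notation

We write $X^*$ for the set of finite sequences over $X$. Prefixes of runs and histories are non-empty. We use König's lemma: a finitely branching rooted tree is finite if and only if it has no infinite branch.

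### B. System with observation modes

**Definition 1 (NTS with observation modes).** The system consists of

- finite non-empty sets $S$, $A$, $O$, $M$ of states, actions, observations and modes;
- a transition function $T\colon S\times A\to 2^S\setminus\{\emptyset\}$;
- a labeling $L\colon S\to 2^{AP}$ by atomic propositions;
- an initial state $s_{\rm init}$ and an initial mode $m_{\rm init}$;
- for each $m\in M$, an observation function $\gamma_m\colon S\to 2^O$ and a real cost $g_m\ge 0$.

We put $g_{\rm init}=g_{m_{\rm init}}$ and $g_{\min}=\min_m g_m$.

**Definition 2 (Strategy).** A strategy is a function $C\colon(2^O)^*\to A\times M$. A *$C$-run* is a finite or infinite sequence $(s_0,m_0)(s_1,m_1)\ldots$ that starts in $(s_{\rm init},m_{\rm init})$ and in which every step satisfies
$$C\big(\gamma_{m_0}(s_0)\ldots\gamma_{m_j}(s_j)\big)=(a_j,m_{j+1}),\qquad s_{j+1}\in T(s_j,a_j)$$
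for some $a_j\in A$. A finite $C$-run ending in $(s_j,m_j)$ has *cost* $g_{m_0}+\dots+g_{m_j}$ and *history* $\gamma_{m_0}(s_0)\ldots\gamma_{m_j}(s_j)$.

### C. Specification

A finite word is a *good prefix* of a formula $\varphi$ if all its infinite extensions satisfy $\varphi$. We use the following result of Kupferman and Vardi [9]. For an scLTL formula $\varphi$, an infinite word satisfies $\varphi$ exactly when it has a good prefix, and the good prefixes form the language of a deterministic finite automaton (DFA) $\mathcal A=(Q,2^{AP},\delta,q_0,F)$.

Extensions of good prefixes are good. Hence, once unreachable states are deleted, $F$ is *absorbing*, meaning that no transition leaves it. Our arguments apply to every DFA with this property. We call a finite run *good* if $\mathcal A$ accepts its sequence of labels.

**Remark 1.** The non-blocking condition $T(s,a)\neq\emptyset$ is implicit in [13], where every strategy is taken to have an infinite run from every configuration. A disabled action can be redirected to a sink, labeled by a new letter on which every state of $\mathcal A$ loops. Taking that action before the task is complete then counts as failure.

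## III. Problem Formulation

A strategy $C$ is *winning* if every infinite $C$-run has a good prefix. Its cost $V(C)$ is the maximum, over these runs, of the cost of the shortest good prefix. Lemma 1 below shows that the maximum exists.

**Problem 1 (Optimal scLTL control).** Find a winning strategy of least cost, or report that no strategy is winning.

**Problem 2 (Bounded optimal scLTL control).** Given $k\ge0$, do the same among the strategies for which every infinite run has a good prefix with at most $k$ steps.

If $q_0\in F$, every strategy wins immediately at cost $g_{\rm init}$ and so solves both problems. From now on we assume $q_0\notin F$.

## IV. Optimal scLTL Control

We recall the construction of [13] and prove one lemma about each of its two parts. The theorem then follows from matching upper and lower bounds.

### A. Constructing the belief product

**Definition 3 (Belief product).** For $\mathbf b\subseteq S\times Q$ and $a\in A$, let
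$$\mathrm{post}(\mathbf b,a)=\{(s',\delta(q,L(s)))\mid (s,q)\in\mathbf b,\ s'\in T(s,a)\}.$$
Partition this set according to the value of $\gamma_m(s')$. The non-empty classes are the *successors* of $\mathbf b$ under $(a,m)$, and they form the set $T_{\mathcal B}(\mathbf b,a,m)$.

The set $\mathbf B$ of *beliefs* is any family of non-empty subsets of $S\times Q$ that contains $\mathbf b_{\rm init}=\{(s_{\rm init},q_0)\}$ and is closed under successors. The set $F_{\mathcal B}$ consists of the beliefs contained in $S\times F$.

This covers both the full belief product of [13] and its reachable part.

Fix a strategy $C$. The *end point* of a finite $C$-run with states $s_0,\dots,s_j$ is $(s_j,q)$, where $q$ is the state of $\mathcal A$ after reading $L(s_0)\ldots L(s_{j-1})$. As in [13], the automaton is one letter behind the system.

For a history $h$, let $\beta(h)$ be the set of end points of the $C$-runs with history $h$. These runs all use the same modes, so they have a common cost $g(h)$. The one-letter history $h_0$ has $\beta(h_0)=\mathbf b_{\rm init}$ and $g(h_0)=g_{\rm init}$.

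The *children* of $h$ are the histories of the form $ho$ with $o\in2^O$. If $C(h)=(a,m)$, the runs with history $ho$ are obtained from those with history $h$ by an $a$-transition to a state $s'$ with $\gamma_m(s')=o$. Thus, as $h'$ ranges over the children of $h$,
$$\beta(h')\text{ ranges over all of }T_{\mathcal B}(\beta(h),a,m),\qquad g(h')=g(h)+g_m. \tag{1}$$

Call $h$ *open* if $\beta(h)\notin F_{\mathcal B}$. The history $h_0$ is open. Since $F$ is absorbing, prefixes of open histories are open.

**Lemma 1.** A strategy $C$ is winning if and only if it has finitely many open histories. In that case $V(C)=\max\{g(h)\mid h\text{ open}\}$.

*Proof.* The end point of a finite $C$-run lies outside $S\times F$ exactly when no proper prefix of the run is good. Such runs form a finitely branching tree. Their histories are the open histories, and each history comes from finitely many runs. The infinite branches of the tree are the infinite $C$-runs without a good prefix, so König's lemma gives the first claim.

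Every finite $C$-run extends to an infinite one. For winning $C$, the tree therefore consists of the shortest good prefixes of the infinite $C$-runs, together with their prefixes. The formula follows because costs are non-negative. ∎

### B. Constructing a strategy for the belief product

**Algorithm 1** ([13, Alg. 1]). Set $W_0=F_{\mathcal B}$, and give every $\mathbf b\in W_0$ the label $\mathrm{wtg}(\mathbf b)=0$. For $i=1,2,\dots$ do the following.

1. A *candidate* is a triple $(\mathbf b,a,m)$ with $\mathbf b\in\mathbf B\setminus W_{i-1}$ and $T_{\mathcal B}(\mathbf b,a,m)\subseteq W_{i-1}$. Its *price* is
$$g_m+\max_{\mathbf b'\in T_{\mathcal B}(\mathbf b,a,m)}\mathrm{wtg}(\mathbf b').$$
2. If there is no candidate, set $\Delta_i=\infty$ and stop with failure.
3. Choose any candidate $(\mathbf b_i,a,m)$ of least price, and call this price $\Delta_i$. Set
$$W_i=W_{i-1}\cup\{\mathbf b_i\},\qquad \mathrm{wtg}(\mathbf b_i)=\Delta_i,\qquad C_{\mathcal B}(\mathbf b_i)=(a,m).$$
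4. If $\mathbf b_i=\mathbf b_{\rm init}$, stop and return $C_{\mathcal B}$.

The algorithm stops because $\mathbf B$ is finite. Let $n$ be its last iteration, successful or not. Define the *potential* $u\colon\mathbf B\to[0,\infty]$ by
$$u(\mathbf b)=\max\{\Delta_i\mid 1\le i\le n,\ \mathbf b\notin W_{i-1}\},\qquad\max\emptyset=0.$$
Directly from this definition, $u=0$ on $F_{\mathcal B}$, $u(\mathbf b_{\rm init})\ge\Delta_n$, and $u\ge\mathrm{wtg}$ on all labeled beliefs.

**Lemma 2.** For every belief $\mathbf b$, action $a$ and mode $m$,
$$u(\mathbf b)\le g_m+\max_{\mathbf b'\in T_{\mathcal B}(\mathbf b,a,m)}u(\mathbf b'). \tag{2}$$

*Proof.* The right-hand side is non-negative, so it suffices to show that it is at least $\Delta_i$ whenever $\mathbf b\notin W_{i-1}$. If some successor $\mathbf b'$ also lies outside $W_{i-1}$, then $\Delta_i\le u(\mathbf b')$. Otherwise $(\mathbf b,a,m)$ is a candidate in iteration $i$. Then $\Delta_i$ is at most its price, which is at most the right-hand side because $\mathrm{wtg}\le u$. ∎

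### C. Constructing a strategy for the NTS

If the algorithm succeeds, the controller of [13] tracks its belief and plays
$$C^*(h)=C_{\mathcal B}(\beta(h)). \tag{3}$$
Where the right-hand side is undefined, the choice is arbitrary. The definition is not circular, since $\beta(h)$ depends only on $h$ and the choices at its proper prefixes.

**Proposition 1 (Correctness).** If Algorithm 1 succeeds, then $C^*$ is winning and $V(C^*)\le g_{\rm init}+\Delta_n-g_{\min}$.

*Proof.* Let $h$ be a history of $C^*$ with $\beta(h)=\mathbf b_i$. By (1) and step 3, every child $h'$ has $\beta(h')\in W_{i-1}$ and
$$g(h')+\mathrm{wtg}(\beta(h'))\le g(h)+\mathrm{wtg}(\beta(h)).$$
In particular, an open child has belief $\mathbf b_j$ for some $j<i$. Descending from $\beta(h_0)=\mathbf b_n$, we see that every open history $h$ has length at most $n$, has some belief $\mathbf b_j$, and satisfies $g(h)+\Delta_j\le g_{\rm init}+\Delta_n$. Every price is at least $g_{\min}$, so Lemma 1 gives both claims. ∎

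**Proposition 2 (Optimality).** Every winning strategy $C$ satisfies $V(C)\ge g_{\rm init}+\Delta_n-g_{\min}$. In particular, if a winning strategy exists, then $\Delta_n<\infty$.

*Proof.* By Lemma 1, $C$ has finitely many open histories. Let $h$ be a longest one such that
$$g(h)+u(\beta(h))\ge g_{\rm init}+\Delta_n. \tag{4}$$
It exists because $h_0$ satisfies (4). Write $C(h)=(a,m)$.

Suppose that $h$ has an open child. Since $u$ is non-negative and vanishes on $F_{\mathcal B}$, some open child maximizes $u(\beta(h'))$ among all children $h'$. By (1) and (2), that child also satisfies (4), contrary to the choice of $h$.

Hence no child is open, that is, $\mathrm{post}(\beta(h),a)\subseteq S\times F$. This inclusion does not involve the mode. Applying (2) with the action $a$ and a cheapest mode gives $u(\beta(h))\le g_{\min}$. By Lemma 1 and (4),
$$V(C)+g_{\min}\ge g(h)+u(\beta(h))\ge g_{\rm init}+\Delta_n.\qquad ∎$$

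**Theorem 1** (cf. [13, Thm. 1]). Consider a system as in Definition 1 and a DFA with absorbing $F$ and $q_0\notin F$, such as the DFA of an scLTL formula that is not valid. However ties are broken, Algorithm 1 succeeds if and only if a winning strategy exists. When it succeeds, $C^*$ solves Problem 1, and
$$V(C^*)=g_{\rm init}+\mathrm{wtg}(\mathbf b_{\rm init})-g_{\min}. \tag{5}$$

*Proof.* The algorithm succeeds exactly when $\Delta_n<\infty$, and then $\Delta_n=\mathrm{wtg}(\mathbf b_{\rm init})$. Combine Propositions 1 and 2. ∎

Together with the trivial case $q_0\in F$ from Sec. III, this covers every scLTL formula.

**Remark 2.** The proof in [13] equates $V(C^*)$ with $\mathrm{wtg}(\mathbf b_{\rm init})$. By (5), this holds exactly when the initial mode is a cheapest one. The belief product omits the initial cost and pays for one extra step, in which the automaton reads the last letter.

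*Complexity.* The algorithm is unchanged, since $u$ occurs only in the analysis. It performs $n\le|\mathbf B|\le2^{|S||Q|}$ iterations. By the proof of Proposition 1, $C^*$ completes the task within $n-1$ steps.

## V. Bounded Optimal scLTL Control

A deadline can be placed in the automaton, so it needs no second optimality proof. Let $\mathcal A_k$ have states $Q\times\{0,\dots,k+1\}$, initial state $(q_0,0)$ and accepting set $F\times\{0,\dots,k+1\}$. On a letter $x$, it moves from $(q,j)$ to $(\delta(q,x),j+1)$ if $j\le k$, and stays in place if $j=k+1$.

**Theorem 2.** Under the assumptions of Theorem 1, run Algorithm 1 with $\mathcal A_k$ in place of $\mathcal A$. It succeeds if and only if some strategy wins within $k$ steps. When it succeeds, the strategy (3) solves Problem 2.

*Proof.* The accepting set of $\mathcal A_k$ is absorbing and does not contain the initial state. A word is accepted by $\mathcal A_k$ exactly when it has a prefix of at most $k+1$ letters accepted by $\mathcal A$. Hence the winning strategies for $\mathcal A_k$ are the strategies allowed in Problem 2. On their runs, the two automata define the same shortest good prefixes, and so the same costs. Apply Theorem 1. ∎

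*Complexity.* All elements of a reachable belief carry the same counter value, so there are at most $(k+2)2^{|S||Q|}$ reachable beliefs.

## VI. Case Study

For Problem 2, the method of [13, Alg. 2 and Thm. 2] stores one pair $(a,m)$ for each belief of the original product, with no counter, and plays according to (3). In the following system, no strategy of that form is optimal.

There are two actions $a_1,a_2$. We build the system from two kinds of links from a state $p$ to a state $p'$, each with two new middle states.

- A *slow link* is a path of three $a_2$-transitions.
- In a *fast link*, $T(p,a_1)=\{y_1,y_2\}$ and $T(y_j,a_j)=\{p'\}$ for $j=1,2$.

Let $T(s_{\rm init},a_1)=\{p_1,p_2\}$. Add a fast link from $p_1$ to a state $x$, a slow link from $p_2$ to $x$, and one link of each kind from $x$ to a state $z$. All remaining transitions lead to a sink. Only $z$ is labeled $\star$. The formula is $\mathbf F\star$ ("eventually $\star$"), with its two-state DFA, and $k=6$.

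There are two modes. The initial mode is free and reveals the state, except that it confuses the two middle states of each fast link. The other mode costs $1$ and always reveals the state. A winning strategy must therefore pay $1$ on each fast link that it takes, whereas slow links can be crossed for free.

Through $p_1$, the system reaches $x$ after three steps, at cost $1$. Through $p_2$, it reaches $x$ after four steps, at cost $0$. Continuing by the slow link in the first case and by the fast link in the second reaches $z$ in six steps, at worst-case cost $1$.

In both cases, however, the belief at $x$ is $\{(x,q_0)\}$, so a strategy that depends only on the belief takes the same link in both. The slow link misses the deadline through $p_2$. The fast link brings the cost through $p_1$ to at least $2$. Thus [13, Thm. 2] does not hold as stated, and Theorem 2 above replaces it.

## VII. Conclusion and Future Work

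For finite non-blocking systems with non-negative observation costs, the main theorem of [13] follows from two facts. The cost of a winning strategy is the largest cost of an open history, and the largest label issued while a belief waits satisfies the Bellman inequality. The bounded problem is an instance of the same theorem.

The lower bound uses the finiteness of the set of open histories. This can fail when the task is only required to hold with probability one, and it would be interesting to find an equally direct argument for that setting.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] D. P. Bertsekas. Robust shortest path planning and semicontractive dynamic programming. arXiv:1608.01670, 2016.

[3] E. Boros, K. Elbassioni, V. Gurvich, and M. Vyalyi. Two-person positive shortest path games have Nash equilibria in pure stationary strategies. arXiv:2410.09257, 2024.

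[4] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, 1:269–271, 1959.

[5] L. Grüne and O. Junge. Global optimal control of perturbed systems. arXiv:math/0703874, 2007.

[6] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory of Computing Systems*, 43(2):204–233, 2008.

[7] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[8] M. Kori and K. Watanabe. From coalgebraic determinization to belief construction for partial observability. arXiv:2604.25355, 2026.

[9] O. Kupferman and M. Y. Vardi. Model checking of safety properties. *Formal Methods in System Design*, 19(3):291–314, 2001.

[10] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2):274–301, 1984.

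[11] T. Sanada, Y. Montacute, K. Phalakarn, and I. Hasuo. A coalgebraic Dijkstra algorithm. arXiv:2605.22149, 2026.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] E. Tesařová, M. Svoreňová, J. Barnat, and I. Černá. Optimal observation mode scheduling for systems under temporal constraints. arXiv:1602.08260, 2016.

[14] S. Wang. Dijkstra is NOT greedy: A global-to-local proof of correctness. arXiv:2610.10596, 2026.
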